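# The Concurvity Threshold for Backfitting in Nonparametric Reduced Rank Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much dependence among the covariates can be tolerated by the backfitting algorithm of Foygel, Horrell, Drton and Lafferty for additive models with a joint nuclear norm penalty. With $p$ covariates and $q$ responses, the level of concurvity up to which the algorithm always converges is of order $1/(\log\min(p,q)+\sqrt{\log p})$. It is asymptotic to $\pi/\log\min(p,q)$ when the first term dominates. The algorithm can therefore fail on strongly convex problems whose designs have condition number tending to one, even with a single response. Convergence is derived from an energy inequality for singular value soft thresholding. The matching examples are correctly specified additive models, with the algorithm started at zero.

## 1. Introduction

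In multivariate additive regression, a $q$-dimensional response $Y$ is predicted by a sum $\sum_{j=1}^pM_j(X_j)$ of vector-valued functions of single covariates. Foygel, Horrell, Drton and Lafferty (2013) obtain fits of low rank by minimizing

$$
\frac12\,\mathbb E\Bigl\|Y-\sum_{j=1}^pM_j(X_j)\Bigr\|_2^2+\lambda\operatorname{tr}\Bigl[\Bigl(\sum_{j=1}^p\operatorname{Cov}M_j(X_j)\Bigr)^{1/2}\Bigr].\tag{1.1}
$$

This is the second of their two penalties, the one that specializes to the nuclear norm in the linear model. Their algorithm visits the covariates cyclically. At each visit it smooths one partial residual, and then soft thresholds the singular values of all the smoothed residuals together. They prove that one such step solves the problem when $p=1$, and state no convergence theorem for larger $p$.

Ordinary backfitting is a Gauss–Seidel method (Buja, Hastie and Tibshirani, 1989). With a separable penalty, as in sparse additive models (Ravikumar et al., 2009), it is block coordinate descent, and each step decreases the objective (Tseng, 2001). The penalty in (1.1) is not separable, and this argument is lost. Latafat, Themelis and Patrinos (2022) allow a nonseparable penalty but require a separable loss, which here means orthogonal components. For general nonexpansive maps, Combettes and Pesquet (2015) treat randomly chosen blocks, and Chow, Wu and Yin (2017) treat cyclic updates with decreasing step sizes or step sizes of order $1/p$. Backfitting takes steps of size one, which converged in all the experiments of the latter paper but are not covered by its theory.

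In this paper we find out how far the guarantee for $p=1$ extends. We measure dependence by the *concurvity*, the smallest $\rho$ such that

$$
(1-\rho)\sum_j\mathbb Ef_j^2\le\mathbb E\Bigl(\sum_jf_j(X_j)\Bigr)^2\le(1+\rho)\sum_j\mathbb Ef_j^2\tag{1.2}
$$

for all centered component functions. When $\rho<1$ the problem is strongly convex, and simultaneous or randomly ordered updates converge geometrically. Let $\rho_\star(p,q)$ be the level of concurvity up to which the cyclic algorithm always converges, and write $p\wedge q=\min(p,q)$. We show that, up to absolute constants,

$$
\rho_\star(p,q)\asymp\frac1{\log(p\wedge q)+\sqrt{\log p}}\qquad(p\ge2,\ q\ge1),
$$

and that

$$
\rho_\star(p,q)\sim\frac{\pi}{\log(p\wedge q)}\qquad\text{when}\quad\frac{\log(p\wedge q)}{\sqrt{\log p}}\to\infty.
$$

In particular, no fixed positive bound on the concurvity guarantees convergence in all dimensions.

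The logarithms come from triangular truncation, whose norm on $p\times p$ matrices is of order $\log p$ (Kwapień and Pełczyński, 1970), with leading constant $1/\pi$ (Angelos, Cowen and Narayan, 1992; Mathias, 1993). The closest earlier use of this fact is by Oswald (1994), who showed that it slows the Gauss–Seidel method on positive definite systems. Oswald and Zhou (2015) replaced the dimension by the rank in the corresponding upper bound. In those problems the iteration always converges and only its speed is affected. Here the same effect decides whether it converges at all. Our examples are in the spirit of the divergence example for multi-block ADMM of Chen et al. (2016), but the iteration is nonlinear and its starting point is prescribed.

Section 2 describes the algorithm and states the result. In Section 3 we bound the error caused by thresholding in the middle of a sweep, and show that it is controlled by the number of responses, however many covariates there are. This leads to the convergence bounds of Section 4. In Section 5 we show how instability of the solution implies nonconvergence from zero. Two unstable examples, one for each term in the threshold, are given in Section 6.

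## 2. Backfitting with the Joint Penalty

Let $Y$ be square integrable. Let $\mathcal H_j$ be a closed subspace of the centered square integrable functions of $X_j$, with orthogonal projection $\mathcal S_j$. Taking all such functions gives the population algorithm. Taking expectations under an empirical distribution gives the sample algorithm with projection smoothers. We assume $\lambda>0$ and rescale $Y$ so that $\lambda=1$.

Put $\mathcal H=\mathcal H_1\oplus\cdots\oplus\mathcal H_p$, with squared norm $\sum_j\mathbb Ef_j^2$. We regard $M=(M_1,\dots,M_p)$ as a matrix with $q$ columns in $\mathcal H$, so that $M^\top M=\sum_j\operatorname{Cov}M_j(X_j)$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ for the Frobenius inner product and norm, and $\|\cdot\|_{\rm sp}$ and $\|\cdot\|_*$ for the spectral and nuclear norms. Define

$$
(Nf)_j=\mathcal S_j\sum_{k\ne j}f_k,\qquad b_j=\mathcal S_jY.
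$$

The operator $N$ is self-adjoint, its diagonal blocks vanish, and $\|N\|_{\rm sp}=\rho$ by (1.2). Up to a constant, (1.1) equals $\frac12\langle M,(I+N)M\rangle-\langle b,M\rangle+\|M\|_*$.

Soft thresholding is the map

$$
S(P)=P\,h(P^\top P),\qquad h(x)=1-\max(x,1)^{-1/2}.
$$

It is the proximal map of the nuclear norm, that is, $S(P)$ minimizes $\frac12\|M-P\|_2^2+\|M\|_*$ (Cai, Candès and Shen, 2010; Foygel et al., 2013). As for any proximal map, both $S$ and $R=2S-\mathrm{id}$ are 1-Lipschitz.

> **Backfitting algorithm, joint penalty.** Start from $P=M=0$ and repeat the following sweep. For $j=1,\dots,p$:
>
> 1. Smooth: $P_j\leftarrow\mathcal S_j\bigl(Y-\sum_{k\ne j}M_k\bigr)$.
> 2. Threshold: $M\leftarrow S(P)$.

This is the algorithm in Figure 2 of Foygel et al. (2013), with blocks of $P$ that have not yet been visited set to zero. Centering is automatic. A step can be written as

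$$
P_j\leftarrow\bigl(b-NS(P)\bigr)_j.\tag{2.1}
$$

If $\rho<1$, the map $P\mapsto b-NS(P)$ is a $\rho$-contraction, with a unique fixed point $P_\star$. The stationary condition for (1.1) is $M=S(b-NM)$, so the minimizer is $S(P_\star)$. Updating all blocks at once multiplies $\|P-P_\star\|_2$ by at most $\rho$. Updating one uniformly chosen block multiplies its expected square by at most $1-(1-\rho^2)/p$.

Define $\rho_\star(p,q)$ as the supremum of those $r\in[0,1)$ for which the fits after successive cyclic sweeps converge to the minimizer, in every problem with $p$ covariates, $q$ responses and concurvity at most $r$.

**Proposition 2.1.** *There is an absolute constant $C$ such that, for all $p\ge2$ and $q\ge1$,*

$$
\frac1{\rho_\star(p,q)}\le\min\Bigl\{\frac{\log p}\pi+9,\ \frac{\log(p\wedge q)}\pi+C\sqrt{\log p}\Bigr\},\tag{2.2}
$$

$$
\frac1{\rho_\star(p,q)}\ge\max\Bigl\{\frac{\log(p\wedge q)}\pi-C,\ \frac{\sqrt{\log p}}C\Bigr\}.\tag{2.3}
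$$

In particular, $1/\rho_\star=\pi^{-1}\log p+O(1)$ when $q\ge p$. We prove (2.2) in Section 4 and (2.3) in Section 6.

## 3. Triangular Sums for Soft Thresholding

We first need a form of the triangular truncation bound that applies to nonlinear maps. Put $c_n=\pi^{-1}\log n+7$.

**Proposition 3.1.** *Let $x_0,\dots,x_n$ and $y_0,\dots,y_n$ lie in a Hilbert space. Suppose that for all $s<t$,*

$$
\|x_t-x_s\|^2\le\sum_{s<j\le t}\alpha_j,\qquad\|y_t-y_s\|^2\le\sum_{s<j\le t}\beta_j .
$$

*Then, with $\alpha=\sum_j\alpha_j$ and $\beta=\sum_j\beta_j$,*

$$
\Bigl|\sum_{j=1}^n\langle y_j-y_{j-1},x_{j-1}-x_0\rangle\Bigr|\le c_n\sqrt{\alpha\beta}.
$$

*Proof.* Assume $x_0=y_0=0$. Extend $x$ to the integers by setting $x_{n+i}=(1-i/n)x_n$ for $0\le i\le n$, and $x_j=0$ outside $[0,2n]$. Extend $y$ in the same way. Summing over all integers $j$ changes the sum by at most $\|x_n\|\|y_n\|\le\sqrt{\alpha\beta}$. By Parseval's identity and Cauchy–Schwarz, the extended sum is at most $\sqrt{\mathcal E(x)\mathcal E(y)}$ in absolute value, where

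$$
\mathcal E(x)=\frac1{2\pi}\int_0^{2\pi}|1-e^{i\theta}|\,\|\hat x(\theta)\|^2\,d\theta .
$$

The Fourier series of $|\sin(\theta/2)|$ gives

$$
|1-e^{i\theta}|=\frac4\pi\sum_{k\ge1}\frac{|1-e^{ik\theta}|^2}{4k^2-1},\qquad\text{so}\qquad\mathcal E(x)=\frac4\pi\sum_{k\ge1}\frac{\nu_k}{4k^2-1},
$$

with $\nu_k=\sum_j\|x_{j+k}-x_j\|^2$.

The extended sequence is the sum of the original sequence, continued by constants, and a linear ramp. Their squared increments at lag $k$ sum to at most $k\alpha$ and $k^2\alpha/n$, respectively. Hence $\nu_k\le k\alpha(1+3\sqrt{k/n})$ for $k\le n$. Also $\nu_k\le4\sum_j\|x_j\|^2\le8n\alpha$ for all $k$. Therefore

$$
\pi\mathcal E(x)\le\alpha\Bigl(\sum_{k\le n}\frac{4k}{4k^2-1}+\sum_{k\le n}\frac4{\sqrt{kn}}+\sum_{k>n}\frac{32n}{4k^2-1}\Bigr)\le\alpha(\log n+2+8+8).
$$

The same argument applies to $y$, and $1+18/\pi<7$. ∎

Now let $P^0,\dots,P^p$ be any sequence for which $\delta_j=P^j-P^{j-1}$ vanishes outside block $j$. Put $d(s,t)=\|P^t-P^s\|_2$, so that $d(s,t)^2=\sum_{s<j\le t}\|\delta_j\|_2^2$. For a map $F$, define the triangular sum

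$$
\mathcal T_F(s,t)=\sum_{s<j\le t}\bigl\langle N\delta_j,\,F(P^{j-1})-F(P^s)\bigr\rangle .
$$

Since $\delta_j^\top N\delta_j=0$, we have

$$
\mathcal T_{\rm id}(s,t)=\tfrac12\langle N(P^t-P^s),P^t-P^s\rangle.\tag{3.1}
$$

Lipschitz continuity alone gives a bound on $\mathcal T_R$ that is logarithmic in $p$. The nonlinearity of soft thresholding passes through a $q\times q$ matrix, and this allows us to replace $p$ by roughly $q$ without changing the constant.

**Proposition 3.2.** *Let $a_q=\pi^{-1}\log\bigl(35q\log(1+3q)\bigr)+19$. Then*

$$
|\mathcal T_R(0,p)|\le\rho\,\min(c_p,a_q)\,d(0,p)^2 .
$$

*Proof.* The bound with $c_p$ is Proposition 3.1 for $x_j=R(P^j)$ and $y_j=NP^j$.

For the other bound we partition the sweep. If $s=t_0<\dots<t_n=t$, then

$$
\mathcal T_F(s,t)=\sum_{i=1}^n\mathcal T_F(t_{i-1},t_i)+\sum_{i=1}^n\bigl\langle N(P^{t_i}-P^{t_{i-1}}),F(P^{t_{i-1}})-F(P^s)\bigr\rangle.\tag{3.2}
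$$

Pieces consisting of one index contribute nothing to the first sum. Given weights $\omega_j\ge0$, we can choose at most $1+2\sum_j\omega_j$ pieces, each either a single index or of weight at most one. Indeed, if each piece in turn is made as long as possible, then any two adjacent pieces have total weight greater than one.

Write $w=1-h$ and $W=\mathrm{id}-S$, so that $R=\mathrm{id}-2W$. Set

$$
G_i=(P^i)^\top P^i,\qquad w_i=w(G_i),\qquad W^i=P^iw_i,\qquad\ell_i=\|W^i_i\|_2+\|W^{i-1}_i\|_2,
$$

where a subscript on $W^i$ or $P^i$ selects a block. Both $w_i$ and $W^i$ have spectral norm at most one. We claim that

$$
\|w_i^{-1}(w_i-w_{i-1})\|_2\le\|w_i(G_i-G_{i-1})w_{i-1}\|_2\le\ell_i\|\delta_i\|_2.\tag{3.3}
$$

For the first inequality, use an eigenbasis of $G_i$ on the left and one of $G_{i-1}$ on the right, and compare entries. For eigenvalues $x,x'$, with $r=1/w(x)$ and $r'=1/w(x')$, the required inequality is

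$$
\frac{|r-r'|}{r'}\le\frac{|r^2-r'^2|}{rr'}\le\frac{|x-x'|}{rr'}.
$$

The second inequality follows from

$$
w_i(G_i-G_{i-1})w_{i-1}=(W^i)^\top\delta_iw_{i-1}+w_i\delta_i^\top W^{i-1}.
$$

By (3.3), both $\|w_i-w_{i-1}\|_2$ and $\|P^i(w_i-w_{i-1})\|_2$ are at most $\ell_i\|\delta_i\|_2$. We now treat pieces of three sizes, writing $d=d(s,t)$.

*Small pieces.* Suppose that $d\le1$ and $\sum_{s<i\le t}\ell_i^2\le1$. Put $D_i=P^t-P^i$ and $K_i=D_i^\top ND_i$. Changing the order of summation gives

$$
\mathcal T_W(s,t)=\sum_{s<i\le t}\bigl\langle ND_i,\ \delta_iw_{i-1}+P^i(w_i-w_{i-1})\bigr\rangle .
$$

Since $\sum_i\ell_i\|\delta_i\|_2\le d$, the terms containing $P^i$ contribute at most $\rho d^2$. Because $\delta_i^\top N\delta_i=0$ and $K_t=0$, the other terms sum to

$$
\frac12\sum_{s<i\le t}\operatorname{tr}\bigl(w_{i-1}(K_{i-1}-K_i)\bigr)
=\frac12\operatorname{tr}(w_sK_s)+\frac12\sum_{s<i\le t}\operatorname{tr}\bigl((w_i-w_{i-1})K_i\bigr).
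$$

As $\|K_i\|_*\le\rho d^2$, this is at most $\frac12\rho d^2(1+d)$ in absolute value. Thus $|\mathcal T_W(s,t)|\le2\rho d^2$, and (3.1) gives $|\mathcal T_R(s,t)|\le5\rho d^2$.

*Intermediate pieces.* Suppose that $d^2\le q$. For $s\le i\le t$ we have $G_t\preceq2G_i+2qI$, so

$$
\Gamma:=\frac{I+G_t}{3q}\preceq I+G_i .
$$

Let $B_i=\sum_{s<k\le i}(P^t_k)^\top P^t_k$. These blocks of $P^t$ are already present in $P^i$, so $B_i\preceq G_i$. It follows that

$$
w_i^2\preceq2(I+G_i)^{-1}\preceq4(\Gamma+B_i)^{-1}.
$$

We use the concavity of $\log\det$, in the manner familiar from online learning (Hazan, Agarwal and Kale, 2007), to obtain

$$
\sum_{s<i\le t}\|W^i_i\|_2^2\le4\sum_{s<i\le t}\operatorname{tr}\bigl((\Gamma+B_i)^{-1}(B_i-B_{i-1})\bigr)\le4\log\frac{\det(\Gamma+B_t)}{\det\Gamma}\le4q\log(1+3q).
$$

Reversing the sequence gives the same bound for $\sum_i\|W^{i-1}_i\|_2^2$. Hence $\sum_i\ell_i^2\le16q\log(1+3q)$.

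The weights $\|\delta_i\|_2^2+\ell_i^2$ now yield a partition into $n\le35q\log(1+3q)$ pieces, each small or a single index. Applying Proposition 3.1 to the second sum in (3.2), we find that

$$
|\mathcal T_R(s,t)|\le(5+c_n)\rho d^2\le(a_q-7)\rho d^2 .
$$

*The whole sweep.* Let $d=d(0,p)$. The weights $\|\delta_i\|_2^2/q$ yield $n\le1+2d^2/q$ pieces, each intermediate or a single index. The first sum in (3.2), for $F=R$, is then at most $(a_q-7)\rho d^2$ in absolute value.

In the second sum the term $i=1$ vanishes. Since $\|W^i\|_2\le\sqrt q$, this sum is bounded for $F=W$ by $2\rho d\sqrt{q(n-1)}\le2\sqrt2\,\rho d^2$. For $F=\mathrm{id}$ it is bounded by $\rho d^2$, by (3.1). For $F=R$ it is therefore bounded by $(1+4\sqrt2)\rho d^2\le7\rho d^2$. ∎

## 4. Convergence Bounds

Suppose that $\rho<1$, and let $P^0,\dots,P^p$ be one sweep of (2.1). Put $E=P^0-P_\star$, $E'=P^p-P_\star$ and $\delta=E'-E$. Let $a$ be either $c_p$ or $\min(c_p,a_q)$. By (2.1),

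$$
E'_j=-\bigl[N\bigl(S(P^{j-1})-S(P_\star)\bigr)\bigr]_j.\tag{4.1}
$$

Taking the inner product with $2\delta$ and using $2S=\mathrm{id}+R$, we have

$$
2\langle E',\delta\rangle=-\sum_j\langle N\delta_j,P^{j-1}-P_\star\rangle-\langle N\delta,R(P^0)-R(P_\star)\rangle-\mathcal T_R(0,p).
$$

The left side is $\|E'\|_2^2-\|E\|_2^2+\|\delta\|_2^2$. The sum over $j$ telescopes to $\frac12\langle E',NE'\rangle-\frac12\langle E,NE\rangle$. Define the energy

$$
V(E)=\|E\|_2^2+\tfrac12\langle E,NE\rangle,
$$

which lies between $\frac12\|E\|_2^2$ and $\frac32\|E\|_2^2$. Proposition 3.2 then gives

$$
V(E')-V(E)\le-(1-\rho a)\|\delta\|_2^2+\rho\|\delta\|_2\|E\|_2.\tag{4.2}
$$

It remains to compare $E$ with $\delta$. By (4.1), $E'=-N(S(P^0)-S(P_\star))-L$, where $L_j=[N(S(P^{j-1})-S(P^0))]_j$. Take any matrix $B$, and let $B^j$ be obtained from it by setting the blocks after the $j$th to zero. Proposition 3.1, with $x_j=S(P^j)$ and $y_j=NB^j$, shows that $|\langle B,L\rangle|\le\rho c_p\|B\|_2\|\delta\|_2$. Hence $\|E'\|_2\le\rho\|E\|_2+\rho c_p\|\delta\|_2$, and

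$$
\|E\|_2\le\kappa\|\delta\|_2,\qquad\kappa=\frac{1+\rho c_p}{1-\rho}.
$$

If $\eta=1-\rho a-\rho\kappa$ is positive, we conclude from (4.2) that

$$
V(E')\le V(E)-\eta\|\delta\|_2^2\le\Bigl(1-\frac{2\eta}{3\kappa^2}\Bigr)V(E).
$$

Multiplying the condition $\eta>0$ by $1-\rho$, we arrive at the following statement.

**Proposition 4.1.** *If $(a+2)\rho+(c_p-a)\rho^2<1$, then cyclic backfitting converges geometrically to the minimizer of (1.1), from every starting value of $P$.*

The condition holds whenever $1/\rho>a+2+\sqrt{c_p-a}$. Taking $a=c_p$ gives the first bound in (2.2), and also the second when $q\ge p$. When $q<p$ we take $a=\min(c_p,a_q)$ and note that $a_q\le\pi^{-1}\log q+O(\sqrt{\log p})$. This proves (2.2).

## 5. From Instability to Nonconvergence

An unstable fixed point does not by itself rule out convergence, since the trajectory from zero might land on its stable set. We now describe a family of models in which this almost never happens. The family has parameters that affect the first sweep and no later one.

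Let $N$ be a symmetric $p\times p$ matrix with zero diagonal and $\|N\|_{\rm sp}<1/2$. Put $\Sigma=I+\sin(\pi N/2)$, with the sine taken entrywise. The spectral norm is submultiplicative for entrywise products, so $\|\Sigma-I\|_{\rm sp}\le\sinh(\pi/4)<1$. Let $\xi$ be the vector of signs of a centered Gaussian vector with covariance $\Sigma$. The arcsine formula gives $\mathbb E\xi\xi^\top=I+N$. Set $X_j=\xi_jU_j$, where the $U_j$ are uniform on $[0,1]$ and independent of each other and of $\xi$. Each $X_j$ is uniform on $[-1,1]$.

Let $\mathcal H_j$ consist of all centered square integrable functions of $X_j$. Such a function is a multiple of $\xi_j$ plus a function with conditional mean zero given $\xi_j$. The latter is uncorrelated with every function of the other covariates. Thus the operator of Section 2 acts as the matrix $N$ on the coefficients of $\xi$, and vanishes on the orthogonal complement. The concurvity is $\|N\|_{\rm sp}$.

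Let $\psi$ be a vector of $q$ centered orthonormal functions on $[0,1]$. Given $b\in\mathbb R^{p\times q}$ and symmetric matrices $I\prec A_1\prec\dots\prec A_p$, put $A_0=0$ and

$$
Y=b^\top(I+N)^{-1}\xi+\sum_{j=1}^p(A_j-A_{j-1})^{1/2}\psi(|X_j|).
$$

Independent centered noise may be added. The parameters $(N,b,A_1,\dots,A_p)$ range over a convex open set $\Theta$.

The $\psi$ component of $P_j$ is constant after the first visit to covariate $j$. Let $Z\in\mathbb R^{p\times q}$ have as its $j$th row the coefficient of $\xi_j$ in $P_j$. Then (2.1) becomes

$$
Z_j\leftarrow b_j-(NZ)_j\,h(A+Z^\top Z),\tag{5.1}
$$

where $A=A_{j-1}$ in the first sweep and $A=A_p$ afterwards. The first step sets $Z_1=b_1$. In all other steps the argument of $h$ exceeds $I$, so the updates are real analytic in $Z$ and the parameters. Let $\Psi$ be the map given by any sweep after the first. It depends only on $\vartheta=(N,b,A_p)$. Write $Z_\star$ for the coefficient matrix of $P_\star$.

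**Proposition 5.1.** *Suppose that at $\vartheta_0$ the derivative $D\Psi(Z_\star)$ has more than $q$ eigenvalues of modulus greater than one, counted with multiplicity. Then for almost every point of $\Theta$ with $\vartheta$ in a neighborhood of $\vartheta_0$, the fits produced by backfitting from zero do not converge.*

*Proof.* The fixed point of a uniform contraction depends continuously on its parameters, so the eigenvalue assumption holds in a neighborhood of $\vartheta_0$. Let $Z^{(s)}$ be the state after $s$ sweeps.

After the first sweep we have $P^\top P\succeq A_p\succ I$. Hence $P=M+M(M^\top M)^{-1/2}$, and the eigenvalues of $M^\top M$ are bounded away from zero. If the fits converge, then $Z^{(s)}$ therefore converges to a fixed point of $\Psi$. Each row is updated only once in a sweep, so this point is fixed by every step, and it equals $Z_\star$.

We next recall the usual stable set argument; compare Lee et al. (2019). Fix $\vartheta$ and split $\mathbb R^{p\times q}=\mathcal V_+\oplus\mathcal V_-$ according to the eigenvalues of $D=D\Psi(Z_\star)$ of modulus greater than one and at most one. Choose norms on these spaces, and $1<\mu_-<\mu_+$, so that $D$ expands $\mathcal V_+$ by at least $\mu_+$ and $\mathcal V_-$ by at most $\mu_-$. Use the maximum of the two norms on the sum. On a small ball around $Z_\star$, the map $\Psi-D$ has Lipschitz constant $\epsilon<(\mu_+-\mu_-)/2$.

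Let $\mathcal W$ be the set of points whose forward orbits stay in this ball. If the difference $x$ of two such points satisfied $\|x_+\|>\|x_-\|$, that inequality would persist under iteration, and $\|x_+\|$ would grow by a factor of at least $\mu_+-\epsilon>1$ in each sweep. This is impossible. Thus $\mathcal W$ is a Lipschitz graph over a subset of $\mathcal V_-$, and its Hausdorff dimension is less than $(p-1)q$. Convergence requires $Z^{(s)}\in\mathcal W$ for some $s\ge1$.

We claim that, for each $s\ge1$, the derivative of $Z^{(s)}$ with respect to $(A_1,\dots,A_{p-1})$ has rank at least $(p-1)q$ almost everywhere in $\Theta$. Its minors are analytic, so it suffices to find one such point. Let $v$ be a unit row vector and take

$$
N=\varepsilon(\mathbf 1\mathbf 1^\top-I),\qquad b_j=v,\qquad A_j=j(3I-v^\top v).
$$

At $\varepsilon=0$ every visited row equals $v$. After the first step, the argument of $h$ in (5.1) is then $gI$ with $g\ge3$, and the derivative of $h$ there is multiplication by $\frac12g^{-3/2}$. Denoting differentials by dots, in the first sweep we have

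$$
\dot Z_j=-\varepsilon\kappa_j\,v\dot A_{j-1}+O(\varepsilon^2),\qquad2\le j\le p,
$$

with $\kappa_j>0$. The map $\dot A\mapsto v\dot A$ takes the symmetric matrices onto $\mathbb R^q$. The rank after one sweep is therefore $(p-1)q$ for small $\varepsilon\ne0$.

Each later step leaves all rows but one unchanged. The derivative of the new value of that row with respect to its old value is

$$
\dot Z_j\mapsto-\varepsilon\kappa_0\dot Z_j(I+v^\top v)+O(\varepsilon^2),\qquad\kappa_0>0 .
$$

For fixed $s$ and small $\varepsilon\neq0$, all these steps have invertible derivatives. This proves the claim.

Finally, fix $\vartheta$ and $s$, and consider a point where the rank is at least $(p-1)q$. Near this point, composing $(A_1,\dots,A_{p-1})\mapsto Z^{(s)}$ with a suitable linear map onto $\mathbb R^{(p-1)q}$ gives a submersion. The linear image of $\mathcal W$ is a null set, and so is its preimage under the submersion. Take countable unions over neighborhoods and over $s$. The Borel set of parameters at which all the rank conditions hold and the iterates converge then has a null section at each $\vartheta$ near $\vartheta_0$. Fubini's theorem completes the proof. ∎

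Recursion (5.1) depends only on inner products. It therefore also occurs in a sample of size $n>p(q+1)$, if the smoothers project onto centered basis functions whose empirical Gram matrix is that of the $\xi_j$ and $\psi(|X_j|)$.

## 6. Examples

We take $A_p=cI$ with $c>1$. Any $Z_\star$ can be made the fixed point by setting

$$
b=Z_\star+N\Phi(Z_\star),\qquad\Phi(Z)=Z\,h(cI+Z^\top Z)=h(cI+ZZ^\top)Z .
$$

Suppose that, on perturbations supported in a given column, $D\Phi(Z_\star)$ acts as multiplication by a matrix $J$. The linearized steps on that column are $x_j\leftarrow(Tx)_j$, where $T=-NJ$. Write $T=T_L+T_U$, with $T_L$ the strictly lower triangular part. The linearized sweep is $(I-T_L)^{-1}T_U$, so $\zeta\ne0$ is one of its eigenvalues exactly when

$$
I-T_L-\zeta^{-1}T_U\quad\text{is singular}.\tag{6.1}
$$

Both examples use a discrete Hilbert transform, of the kind that is extremal for triangular truncation (Mathias, 1993). Let $H$ be the antisymmetric $m\times m$ matrix with entries $H_{jk}=1/(m\sin(\pi(j-k)/m))$ for $j\ne k$. Define

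$$
\gamma_l=\frac1{m\sin(\pi l/m)},\qquad f(t)=\sum_{l=1}^{m-1}\gamma_lt^l,\qquad\Lambda_m=f(1).
$$

Since $\gamma_l=\gamma_{m-l}\ge1/(\pi l)$, we have $\Lambda_m\ge\frac2\pi\log(m/2)$. Also $H_{jk}=\gamma_{j-k}$ for $k<j$, and $H_{jk}=-\gamma_{m+j-k}$ for $k>j$. Hence the vector $v_t=(t^{-j})_{j=1}^m$ satisfies

$$
(H_L-t^mH_U)v_t=f(t)v_t.\tag{6.2}
$$

Taking $t=e^{i\pi(2r+1)/m}$ for $0\le r<m$ gives all the eigenvalues of $H$. They are purely imaginary, and so equal

$$
\frac im\sum_{l=1}^{m-1}\frac{\sin((2r+1)\pi l/m)}{\sin(\pi l/m)}=\frac im\sum_{l=1}^{m-1}\sum_{|k|\le r}e^{2\pi ikl/m}=i\,\frac{m-1-2r}m .
$$

In particular, $\|H\|_{\rm sp}<1$.

### 6.1 Many Responses

In the first example the covariates come in independent pairs. The Hilbert transform enters only through the regression function, and it makes the error change sign and grow with each sweep.

**Proposition 6.1.** *Let $p=4m$ and $q=8m+1$. If $0<\rho<1/2$ and $\rho^2(\Lambda_m^2-1)>4$, then the hypothesis of Proposition 5.1 holds at a point with concurvity $\rho$.*

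*Proof.* Consider first the $2m\times2m$ matrices

$$
N_0=\rho\begin{pmatrix}0&I\\I&0\end{pmatrix},\qquad J_0=\frac12\begin{pmatrix}I&H\\-H&I\end{pmatrix},\qquad T=-N_0J_0=\frac\rho2\begin{pmatrix}H&-I\\-I&-H\end{pmatrix}.
$$

Here $J_0$ is symmetric and $0\prec J_0\prec I$. Put $\zeta=-t^{-m}$. By (6.2), the matrix in (6.1) acts on the span of $(v_t,0)$ and $(0,v_t)$ as

$$
\begin{pmatrix}1-\rho f(t)/2&-\rho t^m/2\\ \rho/2&1+\rho f(t)/2\end{pmatrix}.
$$

The determinant is $1-\rho^2(f(t)^2-t^m)/4$. It equals one at $t=0$ and is negative at $t=1$. It therefore vanishes at some $t\in(0,1)$, which gives an eigenvalue $\zeta<-1$.

Now let $N=N_0\oplus N_0$ and $J=J_0\oplus J_0$, so that this eigenvalue occurs at least twice. Choose $c>1$ with $cI\preceq(I-J)^{-2}$, and set

$$
B=\bigl((I-J)^{-2}-cI\bigr)^{1/2},\qquad Z_\star=(B\ \ 0)\in\mathbb R^{p\times q}.
$$

A perturbation of the last $q-p$ columns does not change $ZZ^\top$ to first order. On each of these columns, $D\Phi(Z_\star)$ thus acts as $h(cI+B^2)=J$. This gives at least $2(q-p)=q+1$ eigenvalues of modulus greater than one. ∎

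### 6.2 A Single Response

In the second example the Hilbert transform is placed in the design, where it makes the error rotate slowly. Thresholding adds a term of rank one, which turns the rotation into an outward spiral.

**Proposition 6.2.** *Let $p=2m$ and $q=1$. If $0<\rho<1/2$ and $\rho^2\Lambda_m>125$, then the hypothesis of Proposition 5.1 holds at a point with concurvity $\rho$.*

*Proof.* Write $\Lambda=\Lambda_m$, $e=\mathbf 1/\sqrt m$ and $Q=I-ee^\top$. Order the coordinates of $\mathbb R^m\otimes\mathbb R^2$ lexicographically, and put

$$
\Omega=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad\Xi=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad N=\rho\,(QHQ\otimes\Omega+ee^\top\otimes\Xi).
$$

The matrix $N$ is symmetric with zero diagonal. It preserves $\mathcal V=e\otimes\mathbb R^2$ and $\mathcal V^\perp$, and has norm $\rho$. Take $c=2$ and $Z_\star=\sqrt2\,u$, where $u=e\otimes(0,1)^\top$. Differentiating $\Phi$ gives $J=\frac12I+\frac14uu^\top$. Since $\|H-QHQ\|_2\le2$, we can write

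$$
T=-\tfrac\rho2H\otimes\Omega+F,\qquad\|F\|_2\le\rho\bigl(\sqrt2+\tfrac1{\sqrt2}+\tfrac14\bigr)\le3\rho .
$$

The matrix $\bar H=H_L-H_U$ is symmetric and satisfies $\bar He=\Lambda e$.

Substitute $\zeta=(s+1)/(s-1)$ and $s=\rho\Lambda z/2$, so that $|\zeta|>1$ corresponds to $\operatorname{Re}z>0$. Multiplying the matrix in (6.1) by $s+1$ gives

$$
s(I-T)+I-(T_L-T_U)=\frac{\rho\Lambda}2\bigl(K(z)+\Delta\bigr),
$$

where

$$
K(z)=z(I+NJ)+\Lambda^{-1}\bar H\otimes\Omega,\qquad\Delta=\frac2{\rho\Lambda}(I-F_L+F_U).
$$

Changing signs of entries preserves the Frobenius norm, so $\|\Delta\|_{\rm sp}\le5/(\rho\Lambda)<\rho/25$.

The matrix $K(z)$ preserves the complexifications of $\mathcal V$ and $\mathcal V^\perp$. On the first it acts as

$$
K_0(z)=\begin{pmatrix}z&\frac34\rho z-1\\[2pt] \frac12\rho z+1&z\end{pmatrix},\qquad\det K_0(z)=\bigl(1-\tfrac38\rho^2\bigr)z^2-\tfrac14\rho z+1 .
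$$

The roots are $z_0$ and $\bar z_0$, where $\rho/8\le\operatorname{Re}z_0\le\rho/7$ and $1\le|z_0|^2\le32/29$. We may take $\operatorname{Im}z_0>0.99$.

Consider the circle $|z-z_0|=\rho/16$. On it $|z|\le1.09$, so $\|K_0(z)\|_2\le5/2$, and

$$
|\det K_0(z)|\ge\tfrac{29}{32}\cdot\tfrac\rho{16}\cdot1.9\ge\tfrac\rho{10}.
$$

Hence $\|K_0(z)^{-1}\|_{\rm sp}\le25/\rho$. On $\mathcal V^\perp$ we have $NJ=N/2$, which is symmetric, while $\bar H\otimes\Omega$ is antisymmetric. For $x$ in the complexification of this space,

$$
\operatorname{Re}\bigl(x^*K(z)x\bigr)\ge\tfrac34\operatorname{Re}z\,\|x\|_2^2\ge\tfrac{3\rho}{64}\|x\|_2^2 .
$$

It follows that $\|K(z)^{-1}\|_{\rm sp}\le25/\rho$ on the circle. Thus $K(z)+\tau\Delta$ is invertible there for all $0\le\tau\le1$. By the argument principle, $\det(K(z)+\Delta)$ has a zero inside the circle. This zero is nonreal and has positive real part. It gives a nonreal eigenvalue $\zeta$ with $|\zeta|>1$, and $\bar\zeta$ is a second such eigenvalue. ∎

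We can now complete the proof of Proposition 2.1. The threshold $\rho_\star(p,q)$ is nonincreasing in each argument, since we may append independent irrelevant covariates and responses that are identically zero. Propositions 5.1 and 6.1, with $m=\lfloor(p\wedge q-1)/8\rfloor$, show that for large $p\wedge q$,

$$
\frac1{\rho_\star(p,q)}\ge\frac12\sqrt{\Lambda_m^2-1}\ge\frac1\pi\log\frac m2-\frac12 .
$$

Propositions 5.1 and 6.2, with $m=\lfloor p/2\rfloor$, show that $1/\rho_\star(p,q)\ge\sqrt{\Lambda_m/125}$ for large $p$ and every $q$. The remaining cases follow from $\rho_\star\le1$ by enlarging $C$. This proves (2.3).

## 7. Summary

We have determined the concurvity that backfitting with a joint nuclear norm penalty can tolerate, up to absolute constants for all $p$ and $q$, and with leading constant $\pi$ when $\log(p\wedge q)$ dominates $\sqrt{\log p}$. The threshold tends to zero as the number of covariates grows, even for a single response. The failure is caused by the cyclic schedule. Thresholding once per sweep, or choosing each covariate independently at random, restores geometric convergence for every $\rho<1$.

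The results are worst-case statements for conditional expectations and projection smoothers. The examples need large $p$, extremely large in Section 6.2. We have not found the leading constant when $\log q=O(\sqrt{\log p})$, or the smallest number of covariates for which the algorithm can fail.

## References

Angelos, J. R., Cowen, C. C. and Narayan, S. K. (1992). Triangular truncation and finding the norm of a Hadamard multiplier. *Linear Algebra Appl.* **170**, 117–135.

Buja, A., Hastie, T. and Tibshirani, R. (1989). Linear smoothers and additive models. *Ann. Statist.* **17**, 453–510.

Cai, J.-F., Candès, E. J. and Shen, Z. (2010). A singular value thresholding algorithm for matrix completion. *SIAM J. Optim.* **20**, 1956–1982.

Chen, C., He, B., Ye, Y. and Yuan, X. (2016). The direct extension of ADMM for multi-block convex minimization problems is not necessarily convergent. *Math. Program.* **155**, 57–79.

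Chow, Y. T., Wu, T. and Yin, W. (2017). Cyclic coordinate-update algorithms for fixed-point problems: analysis and applications. *SIAM J. Sci. Comput.* **39**. arXiv:1611.02456.

Combettes, P. L. and Pesquet, J.-C. (2015). Stochastic quasi-Fejér block-coordinate fixed point iterations with random sweeping. *SIAM J. Optim.* **25**, 1221–1248.

Foygel, R., Horrell, M., Drton, M. and Lafferty, J. (2013). Nonparametric reduced rank regression. arXiv:1301.1919.

Hazan, E., Agarwal, A. and Kale, S. (2007). Logarithmic regret algorithms for online convex optimization. *Mach. Learn.* **69**, 169–192.

Kwapień, S. and Pełczyński, A. (1970). The main triangle projection in matrix spaces and its applications. *Studia Math.* **34**, 43–68.

Latafat, P., Themelis, A. and Patrinos, P. (2022). Block-coordinate and incremental aggregated proximal gradient methods for nonsmooth nonconvex problems. *Math. Program.* **193**. arXiv:1906.10053.

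Lee, J. D., Panageas, I., Piliouras, G., Simchowitz, M., Jordan, M. I. and Recht, B. (2019). First-order methods almost always avoid strict saddle points. *Math. Program.* **176**, 311–337.

Mathias, R. (1993). The Hadamard operator norm of a circulant and applications. *SIAM J. Matrix Anal. Appl.* **14**, 1152–1167.

Oswald, P. (1994). On the convergence rate of SOR: a worst case estimate. *Computing* **52**, 245–255.

Oswald, P. and Zhou, W. (2015). Convergence analysis for Kaczmarz-type methods in a Hilbert space framework. *Linear Algebra Appl.* **478**, 131–161.

Ravikumar, P., Lafferty, J., Liu, H. and Wasserman, L. (2009). Sparse additive models. *J. R. Stat. Soc. Ser. B* **71**, 1009–1030.

Tseng, P. (2001). Convergence of a block coordinate descent method for nondifferentiable minimization. *J. Optim. Theory Appl.* **109**, 475–494.
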